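\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\Hess}{Hess}

\title{How many tangent spaces does intrinsic deep learning need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intrinsic deep neural network (iDNN) runs one network in each of $K$ tangent spaces of a Riemannian manifold and blends the outputs with a partition of unity. We study how small $K$ can be if the output is to be continuous for all values of the weights. On a smooth closed connected manifold of dimension $d\ge2$, almost every choice of $d+1$ base points works. This number is optimal on every such manifold: for a $C^0$-open and dense set of smooth metrics, any $d$ cut loci have a common point, so no $d$ base points work. We also find the price of using few tangent spaces. Over manifolds of bounded geometry and volume at most $V$, with $V$ large, the worst-case condition number of the best architecture with $K\ge d+1$ base points lies between $ce^{cV/K}$ and $Ce^{CV/K}$, where $c,C>0$ depend only on $d$.
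\end{abstract}

\section{Introduction}

Directions, shapes, subspaces and covariance matrices are data that lie on manifolds of known geometry. A common way to feed such data to a neural network is to map them to a tangent space by the Riemannian logarithm. On a closed manifold this map is discontinuous at the cut locus of the base point. Fang, Ohn, Gupta and Lin \cite{fang} proposed \emph{intrinsic deep neural networks (iDNNs)}, which use several base points $x_1,\dots,x_K$ and a partition of unity $\tau_1,\dots,\tau_K$:
\begin{equation}\label{eq:idnn}
f(x)=\sum_{k=1}^K\tau_k(x)\,f_k(\log_{x_k}x).
\end{equation}
Each $f_k$ is a ReLU network. For $\beta$-H\"older regression in dimension $d$ they obtain the rate $n^{-2\beta/(2\beta+d)}\log^3n$, whose power of $n$ is optimal. The number $K$ of subnetworks enters their theory only as a finite number supplied by compactness.

Two general bounds on $K$ are readily available. Covering the manifold by small balls, as in the approximation theory of \cite{chen}, gives a number of charts proportional to the volume. In the other direction, the complement of a cut locus is contractible, so $K$ must exceed the normalized Lusternik--Schnirelmann category \cite{cornea}. For any metric on a sphere this says only that $K\ge2$. It is classical that a closed connected $d$-manifold can be covered by $d+1$ balls, but those balls are freely deformable, whereas the domain of a logarithm is determined by one point. Networks with a single logarithm are studied in \cite{kb,kp}. Geodesic complexity \cite{ms} also concerns cut loci, but it counts rules for selecting geodesics. We know of no earlier bound on $K$ by the dimension alone for general metrics.

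This work closes the gap, for smooth closed connected manifolds of dimension $d\ge2$ and architectures whose output is always continuous. We prove that (1) \emph{almost every choice of $d+1$ base points suffices}; (2) on every manifold, including the sphere, \emph{a $C^0$-generic metric requires $d+1$ base points}; and (3) under bounded geometry, the optimal worst-case \emph{condition number is exponential in the volume per base point}, for every $K\ge d+1$ and all large volumes. By (3), a number of charts proportional to the volume is necessary in the worst case if the conditioning is to stay bounded. Accepting a large condition number $\Lambda$ saves a factor of order $\log\Lambda$, until $d+1$ is reached. The upper bounds rest on an explicit Lipschitz estimate for the cut time on the whole unit tangent bundle.

Section 2 sets up the problem and proves the upper bounds. Section 3 contains the two lower bounds. Section 4 treats manifolds used in the experiments of \cite{fang}, and a discussion follows.

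\section{iDNNs with few tangent spaces}

\subsection{iDNNs and normal atlases}

Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, with distance $\rho$ and unit tangent bundle $SM$. The \emph{cut time} $t_{\rm cut}(v)$ of $v\in S_pM$ is the last time up to which $t\mapsto\exp_p(tv)$ is minimizing. The \emph{cut locus} $\Cut(p)$ consists of the points $\exp_p(t_{\rm cut}(v)v)$. It is closed and has measure zero, and $x\in\Cut(p)$ if and only if $p\in\Cut(x)$. For $x\notin\Cut(p)$, the minimizing geodesic from $p$ to $x$ is unique and depends smoothly on $(p,x)$. We refer to \cite{sakai} for these facts and for the standard comparison theorems.

\begin{definition}
A \emph{normal atlas} of size $K$ consists of points $x_1,\dots,x_K\in M$ and continuous functions $\tau_k\ge0$ with $\sum_k\tau_k=1$ and $\tau_k=0$ on $\Cut(x_k)$. We write $N(M,g)$ for the least size of a normal atlas.
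\end{definition}

Given base points, such functions exist exactly when $\bigcap_k\Cut(x_k)=\emptyset$. In that case one can take $\tau_k$ proportional to $\rho(\cdot,\Cut(x_k))$.

\begin{remark}\label{rem:cont}
Continuity forces this condition on the base points. Extend each $\log_{x_k}$ to the cut locus in any way, and let the $\tau_k$ be any real functions with sum one. Suppose that \eqref{eq:idnn} is continuous whenever one subnetwork is $1$ or $v\mapsto\max\{\pm v^j,0\}$ and the others vanish. Then $\tau_k$ and $\tau_k\log_{x_k}$ are continuous, so $\log_{x_k}$ is continuous on the open set $\{\tau_k\ne0\}$. This set contains no point joined to $x_k$ by two minimizing geodesics. Such points are dense in $\Cut(x_k)$ \cite{bishop}, so $\tau_k=0$ there.

If discontinuous outputs are accepted, one tangent space is enough for approximation. Indeed $f=(f\circ\exp_p)\circ\log_p$ on all of $M$, for any selection of minimizing geodesics.
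\end{remark}

Let $\Lip(\tau)$ be the Lipschitz constant of $\tau=(\tau_1,\dots,\tau_K)$ as a map from $M$ to $(\R^K,\|\cdot\|_1)$. The \emph{condition number} of a normal atlas is
\[
\Lambda=\max\Big\{\Lip(\tau),\ \max_k\sup_{\tau_k(x)>0}\|d_x\log_{x_k}\|,\ \max_k\sup_{\tau_k(x)>0}\|(d_x\log_{x_k})^{-1}\|\Big\}.
\]
If the subnetworks are $1$-Lipschitz and bounded by one, then the iDNN is $2\Lambda$-Lipschitz. Conversely, constant subnetworks with values $\pm1$ already produce an iDNN with Lipschitz constant $\Lip(\tau)$. Let $\Lambda_K(M)$ be the infimum of $\Lambda$ over normal atlases of size $K$.

We say that $M$ has \emph{bounded geometry} if its injectivity radius is at least one and its curvature tensor satisfies $|\Rm|\le1$ and $|\nabla\Rm|\le1$. Every closed manifold has bounded geometry after rescaling. Let $\mathcal M_d(V)$ be the class of such manifolds with volume at most $V$. Throughout, $c,C>0$ depend only on $d$ and may change from line to line.

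\subsection{Regularity analysis for the cut time}

In this section, we bound the speed at which the cut locus moves with its base point. We give $SM$ the Sasaki metric.

\begin{lemma}\label{lem:cut}
If $M$ has bounded geometry and $R\ge1$, then $\min\{t_{\rm cut},R\}$ is $e^{CR}$-Lipschitz on $SM$.
\end{lemma}

\begin{proof}
\emph{Step 1: moving a curve from one geodesic to another.}
Regard an orthonormal frame as an isometry $E:\R^d\to T_xM$, and give the frame bundle the metric defined by the Levi-Civita connection. For $\zeta\in\R^d$, let $\Phi_\zeta E$ be the parallel transport of $E$ along $\theta\mapsto\exp_x(\theta E\zeta)$, $0\le\theta\le1$. By the Jacobi equation and Gronwall's inequality, $\Phi_\zeta$ is $e^{C|\zeta|}$-Lipschitz. The components $\Rm_E$ of the curvature tensor in the frame $E$ are $C$-Lipschitz functions of $E$.

Let $\gamma,\tilde\gamma$ be unit speed geodesics whose initial vectors are at distance $\delta$. They carry parallel frames $E(r),\tilde E(r)$, with the velocities as first vectors, that stay within $\eta=e^{CR}\delta$ of each other for $0\le r\le R+1$. For piecewise smooth $\zeta(r)$ with $|\zeta|\le1$, we have
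\begin{equation}\label{eq:move}
\Big|\,\big|\tfrac{d}{dr}\exp_{\gamma}(E\zeta)\big|-\big|\tfrac{d}{dr}\exp_{\tilde\gamma}(\tilde E\zeta)\big|\,\Big|\le C\eta\,|\zeta|^2(1+|\dot\zeta|).
\end{equation}
To see this, fix $r$. In the frame $\Phi_\zeta E$, the first velocity is $J(1)$, where
\[
J''(\theta)=-\Rm_{\Phi_{\theta\zeta}E}(J(\theta),\zeta)\zeta,\qquad J(0)=(1,0,\dots,0),\qquad J'(0)=\dot\zeta.
\]
The second velocity comes from a linear equation with the same initial data, whose coefficients differ from these by at most $C\eta|\zeta|^2$. Gronwall's inequality gives \eqref{eq:move}.

\emph{Step 2: a shortcut.}
Let $1\le t\le R$ and $0<s\le1/8$. Assume that $\gamma$ minimizes on $[0,t+s]$ and that $\delta\le e^{-AR}s$, where $A=A(d)$ is large. We claim that $\tilde\gamma$ minimizes on $[0,t]$.

Suppose not. Let $\sigma:[0,t]\to M$ be a minimizing geodesic from $\tilde\gamma(0)$ to $\tilde\gamma(t)$, with speed $\lambda<1$. Since $\lambda t\ge t-2\eta$, we have $\lambda\ge1/2$. Let $\alpha$ be the angle between $\dot\sigma(t)$ and $\dot{\tilde\gamma}(t)$, and put $a=1-\lambda+\alpha>0$.

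Define $\hat\sigma$ on $[0,t+s]$ by following $\sigma$ until time $t-s/\lambda$, and then a constant speed minimizing geodesic to $\tilde\gamma(t+s)$. Its speed is at most one. The last piece closes a hinge with two sides of length $s$ and angle $\pi-\alpha$. By Toponogov's theorem its length $\ell$ satisfies $\sinh(\ell/2)\le\sinh(s)\cos(\alpha/2)$, so $\ell\le2s-cs\alpha^2$. Therefore
\begin{equation}\label{eq:gain}
\len(\hat\sigma)\le t+s-(1-\lambda)t-cs\alpha^2\le t+s-c'sa^2,
\end{equation}
with $c'>0$ an absolute constant. Moreover, for some $C_1=C_1(d)$,
\begin{equation}\label{eq:close}
\rho(\hat\sigma(r),\tilde\gamma(r))\le e^{C_1R}a,\qquad 0\le r\le t+s.
\end{equation}
On the first piece this holds because $|\dot\sigma(t)-\dot{\tilde\gamma}(t)|\le a$. On the last piece, both curves are geodesics of length at most $3/8$ ending at $\tilde\gamma(t+s)$. They are straight segments in normal coordinates at that point, and these coordinates are $C$-bi-Lipschitz. So their distance is at most $C$ times its value at time $t-s/\lambda$.

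\emph{Step 3: moving the shortcut to $\gamma$.}
If $e^{C_1R}a>1/2$, join the ends of $\hat\sigma$ to $\gamma(0)$ and $\gamma(t+s)$. This adds at most $2\eta\le8\eta e^{2C_1R}a^2$ to its length.

If $e^{C_1R}a\le1/2$, use \eqref{eq:close} to write $\hat\sigma=\exp_{\tilde\gamma}(\tilde E\zeta)$. Here $\zeta$ vanishes at both ends, $|\zeta|\le e^{C_1R}a$, and $|\dot\zeta|\le C$ by Rauch's theorem. The curve $\exp_\gamma(E\zeta)$ joins $\gamma(0)$ to $\gamma(t+s)$. By \eqref{eq:move}, it is longer than $\hat\sigma$ by at most $CR\eta e^{2C_1R}a^2$.

In both cases, \eqref{eq:gain} and the minimality of $\gamma$ give $sa^2\le e^{CR}\delta a^2$, with $C$ independent of $A$. This is false for $A>C$, which proves the claim.

Finally, put $T=\min\{t_{\rm cut},R\}\ge1$. For $v,\tilde v\in SM$ at distance $0<\delta\le e^{-AR}/8$, take $s=e^{AR}\delta$ and $t=T(v)-s$. Then $T(\tilde v)\ge t$, trivially if $t<1$ and by the claim otherwise. Exchanging $v$ and $\tilde v$ gives the Lipschitz bound locally, and hence globally.
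\end{proof}

\begin{remark}
For a fixed base point, Lipschitz continuity of the cut time is due to Itoh and Tanaka \cite{it}. See also \cite{ln,cr}, and \cite{metsch} for spacetimes. Figalli, Gallou\"et and Rifford prove Lipschitz continuity on $SM$ for surfaces and under additional hypotheses, and leave the general case open \cite[Remark B.19]{fgr}. Lemma \ref{lem:cut} covers that case, and its explicit constant is essential below. Comparing a gain in length with the square of a deviation is in the spirit of the two-point function for the inscribed radius in \cite{andrews}.
\end{remark}

\subsection{Covering analysis for iDNNs}

We now show that $d+1$ random cut loci are unlikely to come close to a common point.

\begin{lemma}\label{lem:random}
Let $M$ have bounded geometry, and let $x_1,\dots,x_{d+1}$ be independent and uniform in a ball $B\subset M$ of radius $R\ge1$. For $0<\delta\le1/2$,
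\[
\mathbb P\big(\text{some $y\in B$ has $\rho(y,\Cut(x_k))\le\delta$ for all $k$}\big)\le e^{CR}\delta.
\]
\end{lemma}

\begin{proof}
Let $T=\min\{t_{\rm cut},3R\}$. By Lemma \ref{lem:cut}, the map $\Psi(v)=\exp(T(v)v)$ is $e^{CR}$-Lipschitz on $SM$. Fix $y\in B$, and suppose that $p\in B$ satisfies $\rho(y,\Cut(p))\le2\delta$. By symmetry of the cut locus, $p\in\Cut(y')$ for some $y'$ within $2\delta$ of $y$. Since $\rho(p,y')\le3R$, we have $p=\Psi(v')$ for some $v'\in S_{y'}M$. Parallel transport shows that $v'$ is within $2\delta$ of $S_yM$.

The sphere $S_yM$ has a $\delta$-net of size $C\delta^{1-d}$. So all such $p$ lie in $C\delta^{1-d}$ balls of radius $e^{CR}\delta$. We may assume that this radius is at most one, since otherwise the assertion is trivial. As $\vol(B)\ge c$, we obtain
\[
\mathbb P\big(\rho(y,\Cut(x_k))\le2\delta\big)\le e^{CR}\delta.
\]
By volume comparison, $B$ contains a $\delta$-net of size at most $e^{CR}\delta^{-d}$. Independence and a union bound over this net give the bound $e^{CR}\delta^{-d}(e^{CR}\delta)^{d+1}$, as required.
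\end{proof}

\begin{theorem}\label{thm:upper}
Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$.
\begin{enumerate}
\item[(i)] For almost every $(x_1,\dots,x_{d+1})\in M^{d+1}$, we have $\bigcap_k\Cut(x_k)=\emptyset$. In particular $N(M,g)\le d+1$.
\item[(ii)] If $M\in\mathcal M_d(V)$ and $K\ge d+1$, then $\Lambda_K(M)\le Ce^{CV/K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), rescale $M$, apply Lemma \ref{lem:random} with $B=M$, and let $\delta\to0$.

For (ii), put $m=\lfloor K/(d+1)\rfloor$ and $R=C_0(1+V/m)$, with $C_0=C_0(d)$ large. Take a maximal $R$-separated set. If it has more than one point, each of the disjoint balls of radius $R/2$ about its points contains a minimizing segment of length $R/4$ from the center. Placing balls of radius $1/2$ along the segment shows that each has volume at least $cR$. So in all cases the set has at most $m$ points, and $M$ is covered by $m$ balls of radius $R$.

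Choose $d+1$ base points in each ball by Lemma \ref{lem:random}, with $\delta=e^{-CR}/2$. Every $y\in M$ then has an index $k(y)$ with
\[
\rho(y,x_{k(y)})\le2R,\qquad \rho(y,\Cut(x_{k(y)}))>\delta.
\]
Let $Y$ be a maximal $\delta/4$-separated set, and define
\[
\psi_y=\max\{0,\,1-2\rho(\cdot,y)/\delta\},\qquad
\tau_k=\sum_{y\in Y:\,k(y)=k}\psi_y\Big/\sum_{y\in Y}\psi_y.
\]
Add arbitrary base points with $\tau_k=0$ to reach size $K$. The denominator is at least $1/2$, and at most $C$ of its terms are nonzero near any point. Hence $\Lip(\tau)\le C/\delta$.

Suppose that $\tau_k(x)>0$. Then $t=\rho(x,x_k)\le3R$ and $\rho(x,\Cut(x_k))>\delta/2$. Rauch's theorem bounds $\|(d_x\log_{x_k})^{-1}\|$ by $e^{CR}$, and bounds $\|d_x\log_{x_k}\|$ by $C$ if $t\le1/2$.

If $t>1/2$, extend the geodesic from $x_k$ to $x$ by a length $\delta/2$, to a point $q$. It is still minimizing, so $\rho(x_k,\cdot)+\rho(q,\cdot)$ has a minimum at $x$. Hessian comparison gives
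\[
-C/\delta\le-\Hess_x\rho(q,\cdot)\le\Hess_x\rho(x_k,\cdot)\le C.
\]
A normal Jacobi field along this geodesic with $J(0)=0$ therefore satisfies $|J'(t)|\le C|J(t)|/\delta$. Solving the Jacobi equation backwards gives $|J'(0)|\le e^{CR}|J(t)|/\delta$. The map $d_x\log_{x_k}$ sends $J(t)$ to $tJ'(0)$ and is isometric in the radial direction. Thus $\Lambda\le e^{CR}$, and $R\le C(1+V/K)$ completes the proof.
\end{proof}

\begin{remark}
Suppose that $M$ is isometrically embedded in $\R^D$. Each $\exp_{x_k}$ is smooth on a closed ball containing the image of $\log_{x_k}$, so \cite[Theorem 3]{fang}, which rests on \cite[Theorem 1]{sh}, applies to these atlases. Thus $d+1$ subnetworks of depth $O(\log\eta^{-1})$, with $O(\eta^{-d/\beta}\log\eta^{-1})$ nonzero weights, approximate any function in a $\beta$-H\"older ball to uniform accuracy $\eta$. The implied constants depend on $M$ and on the ball. If the inputs are independent and have a density on $M$, the first $d+1$ of them are almost surely valid base points.
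\end{remark}

\section{Lower bounds for iDNNs}

\subsection{Covering analysis for generic metrics}

In this section, we make any $d$ cut loci meet by inserting finitely many small, weak lenses in the metric. A lens splits each of $d$ incoming beams of geodesics into $d+1$ beams that converge on one point. We first give the topological obstruction, then build a lens in $\R^d$, and then place lenses in $M$.

Let $\Xi_1,\dots,\Xi_d\subset\R^d$ be the vertex sets of $d$-dimensional simplices. We call $\xi\in\Xi_k$ \emph{active} at $z$ if $\xi\cdot z=\min_{\xi'\in\Xi_k}\xi'\cdot z$, and \emph{$\delta$-active} if $\xi\cdot z$ exceeds this minimum by less than $\delta$. Let $Q$ be the closed unit ball.

\begin{lemma}\label{lem:top}
There is $\delta>0$, depending on the simplices, with the following property. Suppose that $U_1,\dots,U_d\subset Q$ are relatively open, and that $\lambda_k:U_k\to\Xi_k$ are locally constant maps with $\lambda_k(z)$ $\delta$-active at $z$ for all $z\in U_k$. Then $U_1,\dots,U_d$ do not cover $Q$.
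\end{lemma}

\begin{proof}
Let $\Delta_k$ be the simplex with vertices $\Xi_k$, and let $b_k$ be its barycenter. Choose $\delta$ so small that, for every $z\in\partial Q$:
\begin{enumerate}
\item[(a)] there is one $z'\in\partial Q$ such that, for all $k$, every vertex of $\Xi_k$ that is $\delta$-active at $z$ is active at $z'$;
\item[(b)] $(\xi-b_k)\cdot z<0$ for every $\xi\in\Xi_k$ that is $\delta$-active at $z$.
\end{enumerate}
For (a), there are finitely many collections of pairs $(k,\xi)$. By compactness, a collection that is nowhere simultaneously active on $\partial Q$ is nowhere simultaneously $\delta$-active for small $\delta$. For (b), use that $b_k$ is interior to $\Delta_k$.

Suppose that the $U_k$ cover $Q$. Choose compact sets $A_k\subset U_k$ whose relative interiors still cover. For each $k$, the relatively open sets
\[
\{z\in Q:\xi\text{ is $\delta$-active at }z\}\setminus\{z\in A_k:\lambda_k(z)\ne\xi\},\qquad\xi\in\Xi_k,
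\]
cover $Q$. Take a subordinate smooth partition of unity $\chi_{k,\xi}$, and put $F_k=\sum_\xi\chi_{k,\xi}\,\xi$. Then $F_k(z)$ is a convex combination of $\delta$-active vertices, and $F_k=\lambda_k$ on $A_k$. So at every point of $Q$, at least one of the differentials $dF_k$ vanishes.

For $t\in(0,\infty)^d$, the map $F_t=\sum_kt_kF_k$ takes $Q$ into the Minkowski sum $\Delta_t=\sum_kt_k\Delta_k$. If $z\in\partial Q$, then $F_t(z)$ minimizes $y\mapsto y\cdot z'$ over $\Delta_t$ by (a). Thus $F_t(\partial Q)\subset\partial\Delta_t$. By (b), the restriction of $F_t-\sum_kt_kb_k$ to $\partial Q$ is homotopic to $z\mapsto-z$ in $\R^d\setminus\{0\}$. Hence $F_t$ has degree $(-1)^d$ over the interior of $\Delta_t$, and
\[
\int_Q\det\Big(\sum_kt_k\,dF_k\Big)=(-1)^d\vol\Big(\sum_kt_k\Delta_k\Big).
\]
On the left, the coefficient of $t_1\cdots t_d$ vanishes pointwise. By Minkowski's theorem \cite[Section 5.1]{schneider}, the volume on the right is a polynomial whose coefficient of $t_1\cdots t_d$ is $d!$ times the mixed volume of $\Delta_1,\dots,\Delta_d$. This is positive, since mixed volume is monotone and each simplex contains a ball. We have a contradiction.
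\end{proof}

Consider a metric $\nu^2|dz|^2$ on $\R^d$ with $\nu=1$ outside a compact set. For a unit vector $u$, a \emph{$u$-ray} is a unit speed geodesic $\sigma:(-\infty,0]\to\R^d$ that minimizes between any two of its points and has velocity $u$ near $-\infty$.

\begin{lemma}\label{lem:lens}
Let $u_1,\dots,u_d$ be unit vectors, not necessarily distinct, and let $\varepsilon>0$. There are vertex sets $\Xi_1,\dots,\Xi_d\subset S^{d-1}$ of $d$-dimensional simplices, a number $r>0$, and a smooth positive function $\nu$ with $|\nu-1|\le\varepsilon$ and $\nu=1$ outside the shell $\{0.99<|z|<1.02\}$, with the following property. Every $u_k$-ray of $\nu^2|dz|^2$ that ends at $z\in rQ$ has as its terminal velocity a vertex of $\Xi_k$ that is active at $z$.
\end{lemma}

\begin{proof}
\emph{Step 1: the metric.}
Let $\theta>0$ be small. For each distinct vector $u$ in the list, let $e_1,\dots,e_d$ be the vertices of a regular simplex inscribed in the unit sphere of $u^\perp$, and put
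\[
\Xi(u)=\{u\}\cup\{u\cos\theta+e_j\sin\theta:1\le j\le d\},\qquad \Xi_k=\Xi(u_k).
\]
These $d+1$ points are affinely independent, within $\theta$ of $u$, and at least $\theta/2$ apart. For small $\theta$, the cones
\[
G_\xi=\big\{z\ne0:\big|z/|z|+\xi\big|<\theta/4\big\},\qquad \xi\in\textstyle\bigcup_u\Xi(u),
\]
are therefore disjoint. Let $G'_\xi$ be the same cone with $\theta/8$ in place of $\theta/4$.

Fix smooth radial functions $\chi,\kappa$ with values in $[0,1]$. We require $\chi=1$ for $|z|\le1$ and $\chi=0$ for $|z|\ge1.01$. We require $\kappa=1$ for $1\le|z|\le1.01$, with support in the shell. For $\xi\in\Xi(u)$, define
\[
\phi_\xi(z)=u\cdot z+\chi(z)\,(\xi-u)\cdot z.
\]
Then $\nabla\phi_\xi=u+O(\theta)$, and this gradient equals $\xi$ for $|z|\le1$ and $u$ for $|z|\ge1.01$. So $|\nabla\phi_\xi|\le\nu_0:=1+C\theta\kappa$ everywhere. Let $\omega_\xi$ be a smooth function of $z/|z|$ with values in $[0,1]$, equal to one on $G'_\xi$ and supported in $G_\xi$. Set
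\[
\nu=\nu_0+\sum_\xi\omega_\xi\,\big(|\nabla\phi_\xi|-\nu_0\big).
\]
This is smooth, equals one outside the shell, and satisfies $|\nu-1|\le C\theta$.

\emph{Step 2: a competitor.}
Fix $u$, and let $\phi=\min_{\xi\in\Xi(u)}\phi_\xi$ and $H=\{z:u\cdot z=-2\}$. Given $z\in rQ$, choose $\xi\in\Xi(u)$ active at $z$, and follow the flow of $-\nabla\phi_\xi$ from $z$. The curve is straight up to radius one. Between radii $0.99$ and $1$, its direction from the origin is within $Cr$ of $-\xi$.

Since $\nabla\chi$ is radial, the velocity inside $G_\xi$ has tangential part at most $2\theta$. Its outward radial part is at least $1/2$ for small $\theta$. Between radii $1$ and $1.02$, the direction from the origin thus changes by at most $0.08\,\theta$. For $r$ small compared with $\theta$, the curve crosses the shell inside $G'_\xi$. It then runs with velocity $-u$ to $H$. Along the whole curve $\nu=|\nabla\phi_\xi|$, so its length is $\phi_\xi(z)+2=\phi(z)+2\le2+r$.

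\emph{Step 3: the rays.}
A $u$-ray $\sigma$ ending at $z$ is straight until it first meets $H$, at a point $p$. Its remaining part is a shortest path from $H$ to $z$. Indeed, going from $p-tu$ to any other $p'\in H$ costs only $\sqrt{t^2+|p-p'|^2}-t$ more than going to $p$, and this tends to zero as $t\to\infty$. So the remaining part has length at most $\phi(z)+2$.

Let $Z$ be the closure of the part of the shell that lies in cones $G_\xi$ with $\xi\notin\Xi(u)$. On $Z$ we have $|y|+u\cdot y\ge c_0$, where $c_0>0$ depends on $u_1,\dots,u_d$ but not on small $\theta$. A path from $H$ to $z$ through $Z$ has length at least $(1-C\theta)(2+c_0-r)$. This exceeds $2+r$ for small $\theta$ and $r$. Hence $\sigma$ avoids $Z$.

For $\xi\in\Xi(u)$ we have $\phi=\phi_\xi$ on $G_\xi$. Outside these cones and outside $Z$ we have $\nu=\nu_0$. So $|\nabla\phi|\le\nu$ almost everywhere off $Z$, and $\phi$ increases at rate at most one along $\sigma$. Since $\phi=-2$ on $H$, the length bound forces the rate to be exactly one after $p$.

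Take a point $y\ne z$ on the final straight piece of $\sigma$, close to $z$, and let $\xi\in\Xi(u)$ now be active at $y$. Then
\[
|z-y|=\phi(z)-\xi\cdot y\le\xi\cdot(z-y)\le|z-y|.
\]
Equality shows that the terminal velocity is $\xi$ and that $\xi$ is active at $z$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $M$ be a smooth closed connected manifold of dimension $d\ge2$. For every smooth metric $g$ and every $\varepsilon>0$, there is a smooth positive function $\psi$ with $|\psi-1|\le\varepsilon$ such that all smooth metrics $g'$ in some $C^0$ neighborhood of $\psi^2g$ satisfy
\[
\Cut_{g'}(x_1)\cap\dots\cap\Cut_{g'}(x_d)\ne\emptyset\qquad\text{for all }x_1,\dots,x_d\in M.
\]
Consequently, $N(M,g)=d+1$ for a $C^0$-open and dense set of smooth metrics.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1/2$.

\emph{Step 1: a lens tolerates nearby directions.}
Take a lens from Lemma \ref{lem:lens}, and take $\delta$ from Lemma \ref{lem:top} for its simplices. Decrease $r$ so that $r<1/8$ and, for each $k$, the open balls $D_\xi=B(-\xi/2,2r)$, $\xi\in\Xi_k$, are disjoint. Call a pair $(z,z')\in rQ\times\R^d$ \emph{$k$-good} if $z'\in D_\xi$ for some $\xi\in\Xi_k$ that is $\delta$-active at $z/r$. This is an open condition. By Lemma \ref{lem:lens}, the pair $(\sigma(0),\sigma(-1/2))$ is $k$-good for every $u_k$-ray ending in $rQ$.

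Any ray ending in $rQ$ is outside the ball of radius two at all times $s\le-4$, since it is minimizing. Its velocity is constant at those times. Thus, as $u'\to u_k$, any sequence of $u'$-rays ending in $rQ$ has a subsequence converging to a $u_k$-ray. So there is an open neighborhood $\mathcal N_k$ of $u_k$ such that all $u'$-rays with $u'\in\mathcal N_k$ that end in $rQ$ give $k$-good pairs.

\emph{Step 2: placing the lenses.}
Given $\mathbf x=(x_1,\dots,x_d)$, choose $y$ outside the null set $\bigcup_k(\Cut_g(x_k)\cup\{x_k\})$. Use an orthonormal frame field near $y$ to identify tangent spaces with $\R^d$. Let $u_k$ be the terminal velocity of the minimizing geodesic from $x_k$ to $y$, and choose a lens for $u_1,\dots,u_d$. For all $(\mathbf x',y')$ in a product neighborhood of $(\mathbf x,y)$, the minimizing geodesic from $x_k'$ to $y'$ is nonconstant, is unique, and has terminal velocity in $\mathcal N_k$, for every $k$. We then say that this lens, placed at $y'$, \emph{serves} $\mathbf x'$.

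By compactness of $M^d$, there are finitely many lenses $\nu_j$ and sites $y_j$ such that every tuple is served by one of them. Moving the sites slightly makes them distinct. For small $h>0$, let $\iota_{j,h}(z)=\exp_{y_j}(hz)$, with the exponential map of $g$. Define $g_h=\psi_h^2g$, where $\psi_h(\iota_{j,h}(z))=\nu_j(z)$ for $|z|\le2$ and $\psi_h=1$ elsewhere.

Say that $(g',\mathbf x)$ is \emph{trapped} at $(j,h)$ if the following holds for each $k$, with the data of the $j$th lens. Every $g'$-minimizing geodesic from $x_k$ to a point of $\iota_{j,h}(rQ)$ has length greater than $h/2$, and its endpoint and the point at arc length $h/2$ before the end are the images under $\iota_{j,h}$ of a $k$-good pair.

\emph{Step 3: trapped tuples have a common cut point.}
Suppose that $(g',\mathbf x)$ is trapped at $(j,h)$, and let
\[
U_k=\{z\in Q:\iota_{j,h}(rz)\notin\Cut_{g'}(x_k)\}.
\]
For $z\in U_k$ the minimizing geodesic is unique and depends continuously on $z$. Label $z$ by the vertex $\xi\in\Xi_k$ for which $\iota_{j,h}(D_\xi)$ contains the point at arc length $h/2$ before the end. This label is locally constant and $\delta$-active. By Lemma \ref{lem:top} the $U_k$ do not cover $Q$, so the cut loci meet.

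\emph{Step 4: for small $h$, every tuple is trapped for $g_h$.}
Otherwise there are $h_i\to0$ and $\mathbf x^i\to\mathbf x$ such that $(g_{h_i},\mathbf x^i)$ is trapped at no $(j,h_i)$. Choose $j$ serving $\mathbf x$. After passing to a subsequence, there are a fixed $k$ and minimizing geodesics $\sigma_i$ from $x_k^i$ that violate the condition at $(j,h_i)$. Parametrize them by arc length, ending at time zero.

The metrics $g_h$ and $g$ differ only on a fixed number of balls, of diameter $O(h)$ in both metrics. Their distance functions therefore differ by $O(h)$. So $\sigma_i$ converges uniformly to the unique $g$-minimizing geodesic from $x_k$ to $y_j$, whose terminal velocity $u'$ lies in $\mathcal N_k$. For a small fixed $s_0>0$, the restriction of $\sigma_i$ to $[-s_0,-5h_i]$ avoids all the lenses, because it is minimizing and stays near $y_j$. It is thus a $g$-geodesic, and $\dot\sigma_i(-5h_i)\to u'$.

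The rescaled metrics $h_i^{-2}\iota_{j,h_i}^*g_{h_i}$ converge to $\nu_j^2|dz|^2$, smoothly on compact sets. A subsequence of the curves $s\mapsto\iota_{j,h_i}^{-1}(\sigma_i(h_is))$ therefore converges, locally in $C^1$, to a minimizing geodesic on $(-\infty,0]$. The limit has velocity $u'$ at time $-5$, so it is a $u'$-ray ending in $rQ$. Its pair is $k$-good by Step 1. Hence so is the pair of $\sigma_i$ for large $i$, a contradiction.

\emph{Step 5: openness.}
Fix such an $h$. If $g_i\to g'$ in $C^0$, the distance functions converge uniformly. By the Arzel\`a--Ascoli theorem, unit speed $g_i$-minimizing geodesics then have subsequences that converge uniformly to unit speed $g'$-minimizing geodesics. Since being $k$-good is open, being trapped at $(j,h)$ is an open condition on $(g',\mathbf x)$.

The union of these open sets over $j$ contains $\{g_h\}\times M^d$. By compactness it contains $\mathcal U\times M^d$ for a $C^0$ neighborhood $\mathcal U$ of $g_h$. Step 3 gives the first assertion, with $\psi=\psi_h$. The second follows from Theorem \ref{thm:upper}(i).
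\end{proof}

\begin{remark}
Changing a metric to steer a field of geodesics goes back to Weinstein \cite{weinstein} and Gluck and Singer \cite{gs}, who control the cut locus of a chosen point. Here all tuples of points must be handled at once. This is possible because the tolerances $\mathcal N_k$ do not shrink with the size of the lens. Lemma \ref{lem:top} is a topological counterpart of the fact that tropical hypersurfaces intersect according to a mixed volume \cite{tropical}. By Nash's embedding theorem, the metrics of Theorem \ref{thm:generic} all occur on submanifolds of Euclidean space, as in the setting of \cite{fang}.
\end{remark}

\subsection{Conditioning analysis for iDNNs}

In this section, we show that the exponential in Theorem \ref{thm:upper}(ii) is necessary. For $\ell\ge2\pi$, let $\mathbb T_\ell$ be the surface $(\R/\ell\Z)\times(\R/2\pi\Z)$ with metric
\[
w(z)^2dt^2+dz^2,\qquad w(z)=2-\cos z.
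\]
For $\ell=2\pi$ this is an ordinary torus of revolution, whose cut loci are described in \cite{torus}. For large $\ell$, long minimizing geodesics follow the inner equator $z=0$ and lose track of their starting points. All distant base points then have nearly the same cut locus.

\begin{lemma}\label{lem:torus}
Let $p=(t_0,z_0)\in\mathbb T_\ell$, and let $t_1$ be at distance $T$ from $t_0$ in $\R/\ell\Z$. Then $\Cut(p)$ contains a point $(t_1,z)$ with $|z-\pi|\le Ce^{-cT}$.
\end{lemma}

\begin{proof}
The circle $\{t=t_1\}$ is not contractible in $\mathbb T_\ell$, so it meets $\Cut(p)$. We may therefore assume that $T$ is large.

Let $\sigma=(t,z)$ be a unit speed minimizing geodesic from $p$ to a point of this circle. Its Clairaut constant $b=w^2|\dot t|$ is positive, and
\[
\dot z^2=1-b^2/w^2,\qquad \ddot z=b^2w'/w^3.
\]
Since $w\ge b$ along $\sigma$, its length is at least $bT$. A path along the inner equator shows that its length is at most $T+2\pi$. Hence $b\le2$. We claim that $|b-1|\le2e^{-cT}$, and we may assume that $b\ne1$.

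The isometry $z\mapsto-z$ fixes the geodesic circles $z=0$ and $z=\pi$. Suppose that $\sigma$ meets their union at two interior times. Reflecting the part between these times gives a minimizing curve with the same initial piece, which must be $\sigma$ itself. Then $\sigma$ lies in one of the circles and $b\in\{1,3\}$, which is excluded.

So $\sigma$ consists of at most two arcs on whose interiors $w'$, and hence $\ddot z$, has constant sign. There are thus at most four arcs on which $z$ is monotone and stays in $[0,\pi]$ or in $[\pi,2\pi]$. On each of them,
\[
\Big|\frac{dt}{dz}\Big|=\frac{b}{w\sqrt{w^2-b^2}}\le\frac1{\sqrt{w-b}}.
\]
If $b<1$, then $w-b\ge1-b+cz^2$ on $[0,\pi]$. If $1<b\le2$, let $z_b\in[\sqrt{b-1},\pi/2]$ solve $w(z_b)=b$. Then $w-b\ge c(z^2-z_b^2)$ on $[z_b,\pi]$. In both cases,
\[
T\le4\int_{\{z\in[0,\pi]:\,w(z)>b\}}\frac{dz}{\sqrt{w-b}}\le C\log\frac2{|b-1|},
\]
which proves the claim.

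Now let $F(z)=\rho(p,(t_1,z))$ and $W=\sqrt{1-w^{-2}}$. The function $F$ is periodic and $1$-Lipschitz. It is also semiconcave, being a restriction of a distance function away from its base point. Where $F$ is differentiable, $F'$ is the terminal value of $\dot z$ on a minimizing geodesic, by the first variation formula. The claim gives
\[
\big|\,|F'|-W\,\big|\le\eta:=Ce^{-cT}
\]
at these points. Since $W(z)\ge c\min\{z,2\pi-z\}$, we have $|F'|\ge\eta$ almost everywhere on $I=[C\eta,2\pi-C\eta]$. The derivative of a semiconcave function has no upward jumps. So $F'$ cannot pass from negative to positive values as $z$ increases in $I$.

Suppose that $\Cut(p)$ misses $\{t_1\}\times[\pi-\delta,\pi+\delta]$, where $\delta\le1$. Then $F$ is smooth on this interval and $F'$ has constant sign there. After a reflection we may assume that the sign is positive. It follows that $F'>0$ almost everywhere on $[C\eta,\pi+\delta]$. By the symmetry of $W$ about $\pi$,
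\[
0=\int_0^{2\pi}F'\ge\int_0^{\pi+\delta}W-\int_{\pi+\delta}^{2\pi}W-C\eta=\int_{\pi-\delta}^{\pi+\delta}W-C\eta\ge\delta-C\eta.
\]
Hence $\delta\le C\eta$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:cond}
For every $d\ge2$ there is $V_0$ such that, for each $V\ge V_0$, some $M\in\mathcal M_d(V)$ has the following property. For every $K$, every normal atlas of size $K$ on $M$ satisfies $\Lip(\tau)\ge ce^{cV/K}$. Consequently, for all $V\ge V_0$ and $K\ge d+1$,
\[
c\,e^{cV/K}\le\sup_{M\in\mathcal M_d(V)}\Lambda_K(M)\le C\,e^{CV/K}.
\]
\end{theorem}

\begin{proof}
Let $M=\mathbb T_\ell\times(\R/2\pi\Z)^{d-2}$. Its universal cover does not depend on $\ell$, and nontrivial deck transformations move every point by at least $2\pi$. So one rescaling, depending only on $d$, gives bounded geometry for all $\ell\ge2\pi$. The volume is then a constant multiple of $\ell$, and we choose $\ell$ to make it $V$. The rescaling affects only constants, so we compute in the original metric.

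Given $K$ base points, some $t_1$ is at distance at least $\ell/(2K)$ from all their $t$-coordinates. The cut locus of a point $(p,p')$ of the product contains $\Cut(p)\times(\R/2\pi\Z)^{d-2}$. By Lemma \ref{lem:torus}, every $\Cut(x_k)$ meets the arc
\[
\Gamma=\{t_1\}\times[\pi-\delta,\pi+\delta]\times\{0\},\qquad\delta=\min\{\pi,\,Ce^{-c\ell/K}\}.
\]
Each $\tau_k$ thus vanishes somewhere on $\Gamma$, so its value at the midpoint is at most its total variation along $\Gamma$. Summing over $k$ gives $1\le2\delta\Lip(\tau)$. This is the lower bound, and the upper bound is Theorem \ref{thm:upper}(ii).
\end{proof}

\section{Examples}

\subsection{Sphere}
On the round sphere $S^d$, the cut locus of a point is its antipode. So $N=2$, and the two poles used in \cite{fang} are optimal. Two poles still suffice for metrics that are $C^2$-close to the round one. For these, Klingenberg's estimate \cite{sakai} keeps the injectivity radius above $3\pi/4$, and every point is closer than that to a pole. By Theorem \ref{thm:generic}, however, a conformal factor arbitrarily close to one in the uniform norm can raise $N$ to $d+1$. In particular, the $C^0$ topology in that theorem cannot be replaced by the $C^2$ topology.

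\subsection{Planar shapes}
The space $\Sigma_2^k$ of planar shapes with $k\ge3$ landmarks is the projective space of $\mathbb C^{k-1}$, and $\Cut([p])=\{[z]:p^*z=0\}$. Base points admit a normal atlas exactly when their representatives span $\mathbb C^{k-1}$. Thus $N=k-1=d/2+1$. For the $50$-landmark data of \cite{fang}, an iDNN on the shape space itself needs $49$ tangent spaces to be continuous for all weights. The two-chart model fitted there is defined on a sphere of preshapes.

\section{Discussion}
For continuous iDNNs on smooth closed connected manifolds, $d+1$ tangent spaces always suffice and are necessary for $C^0$-generic metrics. Under bounded geometry, the worst-case cost of using few of them is a condition number exponential in $V/K$. These results concern the number and conditioning of the subnetworks, and they leave the power of $n$ in the statistical rate unchanged. We have not matched the constants $c$ and $C$ in the exponent. We also do not know whether Theorem \ref{thm:generic} holds in the $C^1$ topology.

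\end{document}
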